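# Staggered Stepsize Decay in TDC: A Sharp Resonance Threshold over Markovian Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

TD with gradient correction (TDC) uses two stepsizes. The blockwise scheme of Xu, Zou and Liang cuts both at the same moments, so their ratio never changes. We ask what happens when they are cut in turn. We show that TDC can then diverge almost surely, nearly as fast as $\sqrt t$. This occurs on-policy, with monotone Robbins–Monro stepsizes and an arbitrarily large ratio, on problems where every constant ratio converges. We also determine how much the ratio may vary. Let $\gamma$ be the discount factor and $\bar\rho$ a bound on the importance weights. The largest factor $K^*$ by which the ratio can fluctuate while TDC converges on every problem satisfies

$$\log K^*=(2\pi+o(1))\sqrt{1-\gamma^2\bar\rho}\qquad\text{as }\gamma^2\bar\rho\uparrow1,$$

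and no fluctuation is safe once $\gamma^2\bar\rho\ge1$. Below the threshold we prove a non-asymptotic bound along a single Markovian sample path, for features of any dimension and conditioning.

## 1 Introduction

TDC [2] estimates a value function with a main parameter $\theta$ and an auxiliary parameter $w$, which are updated with stepsizes $\alpha_t$ and $\beta_t$. Its theory covers ratios $\beta_t/\alpha_t$ that tend to infinity, stay constant, or exceed a bound determined by the conditioning of the problem. On-policy, every constant ratio converges [3]. It is therefore tempting to think that the ratio affects only the speed of learning.

Xu, Zou and Liang [1] proposed running TDC in blocks. Both stepsizes are constant within a block and are cut geometrically between blocks, and the length of a block is inversely proportional to its stepsize. Their theorem ties the two stepsizes together by a fixed ratio. If each parameter has its own schedule, however, the cuts need not coincide. The ratio then jumps back and forth between two values. Since each block contributes a fixed amount to $\sum_t\alpha_t$, the jumps are periodic in the time of the mean ODE, and they never die out. This raises two questions.

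- *Must the two stepsizes be cut simultaneously, if every ratio that occurs is convergent by itself?*
- *By what factor may the ratio fluctuate, and does a larger ratio buy more freedom?*

### 1.1 Our Contribution

We prove that TDC converges under arbitrary fluctuations of the ratio within a factor that depends only on $\gamma^2\bar\rho$ (Theorem 1). To our knowledge, this is the first guarantee for a fluctuating ratio whose hypothesis does not involve the conditioning of the features.

We construct finite MDPs with two features on which staggered cuts make TDC diverge almost surely from every initial point (Theorem 2). Projection does not restore convergence. The two theorems match as $\gamma^2\bar\rho\uparrow1$, including the constant $2\pi$, uniformly over all ratios bounded away from zero (Corollary 1).

We also give two safeguards (Theorem 3). One is a ratio of the order of the condition number of the feature covariance. The other is monotone polynomial decay slower than $1/t$. The examples show that neither order can be improved.

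The main technical step is the constant $2\pi$ in the convergence theorem, where our quadratic Lyapunov function gives only $4$. We close the gap with a bilinear Fourier estimate. It shows that, in any dimension, different frequencies cannot cooperate to draw energy from the schedule.

### 1.2 Related Work

**Constant ratio.** Maei [3] proved convergence for a constant ratio above $\max\{0,-\lambda_{\min}(C^{-1}(A+A^\top)/2)\}$, in the notation below. Lim and Lee [4] obtained single time-scale versions of TDC from Lyapunov functions. Stagewise stepsizes were studied in [1, 11]. These works do not treat an oscillating ratio.

**Separated time-scales.** Asymptotic convergence under Markovian sampling is proved in [5, 6]. The rates of [1] were sharpened in [7, 8, 9], and constant stepsizes are analyzed in [10]. These results need the ratio to diverge or to exceed a problem-dependent constant.

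**Switching and resonance.** It is classical that switching between stable systems can cause instability [12]. The planar calculation in our example is of the kind used for Meissner's equation [13] and for planar switched systems [14]. Our contribution is its realization inside TDC and the matching converse in all dimensions. The closest work in learning that we know of is by Baelde [15], who studies parametric resonance of primal-dual methods driven by a non-stationary environment. Here the environment is stationary and the decaying schedule drives the resonance. In the opposite direction, Shugart and Altschuler [16] use time-varying, sometimes negative, stepsizes to stabilize gradient descent-ascent.

## 2 Problem Formulation

### 2.1 Off-policy Value Function Evaluation

We use the model of [1]. A behavior policy $\pi_b$ generates a trajectory $(s_t,a_t)$ of an MDP with compact state space, finitely many actions, bounded rewards $r_t=r(s_t,a_t,s_{t+1})$ and discount factor $\gamma\in(0,1)$. The value function $v^\pi$ of a target policy $\pi$ is approximated by $\phi(s)^\top\theta$, with $\theta\in\mathbb R^d$. Write $\phi_t=\phi(s_t)$ and $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$, and set

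$$A_t=\rho_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top,\quad B_t=\gamma\rho_t\phi_{t+1}\phi_t^\top,\quad C_t=\phi_t\phi_t^\top,\quad b_t=\rho_tr_t\phi_t .$$

Let $A,B,C,b$ be their means under the stationary distribution $\mu_b$ of the behavior chain. Our matrices have the opposite sign to those of [1], and $A=C-B^\top$. We write $|\cdot|$ for the Euclidean and operator norms.

**Assumption 1** (Solvability). $A$ and $C$ are invertible. We put $\theta^*=A^{-1}b$.

**Assumption 2** (Boundedness). $|\phi(s)|\le1$ and $\pi(a|s)\le\bar\rho\,\pi_b(a|s)$ for all $s,a$.

**Assumption 3** (Mixing). The law of $s_t$ converges to $\mu_b$ geometrically in total variation, uniformly in $s_0$.

Let $\mathcal P(\gamma,\bar\rho)$ be the class of all such problems, in all dimensions. The on-policy class is $\mathcal P(\gamma,1)$. We define

$$\Gamma=\gamma\sqrt{\bar\rho},\qquad h=\sqrt{1-\Gamma^2}\quad(\text{when }\Gamma<1).$$

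### 2.2 TDC with a Fluctuating Stepsize Ratio

For deterministic positive stepsizes, TDC is

$$\theta_{t+1}=\theta_t+\alpha_t(b_t-A_t\theta_t-B_tw_t),\qquad w_{t+1}=w_t+\beta_t(b_t-A_t\theta_t-C_tw_t).\tag{1}$$

*Projected* TDC [1] also projects $\theta$ and $w$ onto balls of positive radius centered at the origin. We write $x_t=(\theta_t-\theta^*,w_t)$ and $\tau_t=\sum_{k<t}\alpha_k$. We study stepsizes with

$$\eta\le\beta_t/\alpha_t\le K\eta\qquad\text{for all }t.\tag{2}$$

We call them *Robbins–Monro* if $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Our main example is the *staggered blockwise schedule*. Its block $j=0,1,2,\dots$ has stepsizes and length

$$\alpha^{(j)}=\alpha_0K^{-\lceil j/2\rceil},\qquad\beta^{(j)}=\eta\alpha_0K^{-\lfloor j/2\rfloor},\qquad T_j=\lceil L_{j\bmod2}/\alpha^{(j)}\rceil,\tag{3}$$

where $K>1$ and $L_0,L_1>0$. Thus the two stepsizes are divided by $K$ in turn. Both are non-increasing and of order $\Theta(1/t)$, and their ratio alternates between $\eta$ and $K\eta$.

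## 3 Main Theorems

### 3.1 Non-asymptotic Analysis under a Fluctuating Ratio

**Theorem 1.** *For every $\lambda\in(0,2\pi)$ and $\eta_{\min}>0$ there is $h_0>0$ with the following property. Let $\Gamma<1$, $\eta>0$ and $K\ge1$, and suppose that either*

*(a) $K<(1+h)(1+2h)/(1-h)$, or*

*(b) $\log K\le\lambda h$, $h\le h_0$ and $\eta\ge\eta_{\min}$.*

*Then for each problem in $\mathcal P(\gamma,\bar\rho)$ there are $c,c',\bar\alpha>0$ such that all stepsizes satisfying (2) and $\alpha_t\le\bar\alpha$ give*

$$\mathbb E|x_t|^2\le ce^{-c'\tau_t}|x_0|^2+c\sum_{k<t}\alpha_k^2e^{-c'(\tau_t-\tau_k)}.\tag{4}$$

*Moreover, $x_t\to0$ almost surely for all Robbins–Monro stepsizes satisfying (2).*

The stepsizes need not be monotone, and the ratio may change at every step. The constants in (4) depend on the problem, but conditions (a) and (b) do not.

### 3.2 Divergence under Staggered Blockwise Stepsizes

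For $\Gamma\in(\frac12,1)$ and $K>1$, put $u=\frac14\log K$. Whenever $(h/\Gamma)\sinh u<\frac12$, define

$$\psi=\arccos\Big(\frac h\Gamma\sinh u\Big),\qquad\Delta=\frac h\Gamma\,\frac{\psi}{\sin\psi}\cosh u .$$

In our example, $u$ is the logarithmic gain from one cut, and $\Delta$ is the damping over one block.

**Theorem 2.** *For every $\eta_{\min}>0$ and $K_{\max}>1$ there is $c_*>0$ with the following property. Let $\Gamma$ and $K\le K_{\max}$ be as above, let $\eta\ge\eta_{\min}$ and $\chi>0$, and suppose that*

$$e^{2(u-\Delta)}>K^\chi+c_*\eta^{-1/4}h^{3/2}.\tag{5}$$

*Then there are $L_0,L_1>0$ and a finite problem in $\mathcal P(\gamma,\bar\rho)$, with $d=2$, $v^\pi=0$ and $\theta^*=0$, on which TDC with schedule (3) satisfies*

$$\limsup_{t\to\infty}t^{-\chi}|\theta_t|=\infty\quad\text{almost surely}.$$

*This holds for all sufficiently small $\alpha_0$ and every initial point. With the same schedule, projected TDC converges to $(\theta^*,0)$ with probability zero.*

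On these problems TDC converges for every constant ratio, by Theorem 1(a).

For $\Gamma<1$, let $K^*(\gamma,\bar\rho,\eta)$ be the supremum of those $K$ for which $\theta_t\to\theta^*$ almost surely, on every problem in $\mathcal P(\gamma,\bar\rho)$ and for all Robbins–Monro stepsizes satisfying (2).

**Corollary 1.** *(a) For every $\eta_{\min}>0$, uniformly in $\eta\ge\eta_{\min}$,*

$$\frac{\log K^*(\gamma,\bar\rho,\eta)}{\sqrt{1-\gamma^2\bar\rho}}\longrightarrow2\pi\qquad\text{as }\gamma^2\bar\rho\uparrow1 .$$

*(b) If $\gamma^2\bar\rho\ge1$, the conclusion of Theorem 2 holds for all $\eta>0$, $K>1$ and $\chi\in(0,\frac12)$.*

*Proof.* Theorem 1(b) gives the lower bound in (a). For the upper bound, take $K=e^{\lambda h}$ with $\lambda>2\pi$, and take $0<\chi<\frac12-\frac\pi\lambda$. Then $\Delta=\frac\pi2h+O(h^2)$. The two sides of (5) are $1+(\frac\lambda2-\pi)h+O(h^2)$ and $1+\chi\lambda h+O(h^{3/2})$, so (5) holds for small $h$.

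For (b), lowering $\bar\rho$ gives subclasses with arbitrarily small $h>0$. As $h\to0$, the two sides of (5) tend to $K^{1/2}$ and $K^\chi$. ∎

### 3.3 Two Safeguards

Let $\operatorname{cond}(C)$ be the condition number of $C$.

**Theorem 3.** *Consider a problem in $\mathcal P(\gamma,\bar\rho)$.*

*(a) Put $f=\Gamma\sqrt{\operatorname{cond}(C)}$. If $\eta>f(1+f)$, the conclusions of Theorem 1 hold for every finite $K$, also when $\Gamma\ge1$.*

*(b) Let $\Gamma<1$ and $0<\sigma<1$. If $\alpha_t$ and $\beta_t$ are non-increasing and both of order $\Theta(t^{-\sigma})$, then $\mathbb E|x_t|^2=O(t^{-\sigma})$.*

Theorem 2 shows that (b) fails at $\sigma=1$, which is the decay rate of the blockwise scheme. The proof of (b) also shows that at $\sigma=1$ the mean dynamics grow at most like $\sqrt t$. The exponent in Corollary 1(b) matches this limit.

## 4 Numerical Illustration

The table evaluates our formulas in the on-policy case. We ran no simulations. In each row $u>\Delta$, so (5) holds for some $\chi>0$ and all sufficiently large $\eta$.

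| $\gamma$ | Safe $K$ (Theorem 1(a)) | Divergent $K$ (Theorem 2) | $u$ | $\Delta$ |
|---|---|---|---|---|
| 0.95 | $\le3.09$ | 10 | 0.576 | 0.538 |
| 0.99 | $\le1.70$ | 3 | 0.275 | 0.227 |
| 0.995 | $\le1.46$ | 2 | 0.173 | 0.158 |

At the discount factor $0.95$ used in [1], staggered division by $3$ always converges, whereas staggered division by $10$ can diverge. The divergent examples in this row can be chosen with $\operatorname{cond}(C)\approx333\,\eta$. Hence the linear dependence on $\operatorname{cond}(C)$ in Theorem 3(a) is necessary.

## 5 Conclusion

Convergence of TDC at every constant ratio does not imply convergence when the ratio moves. As $\gamma^2\bar\rho\uparrow1$, the permissible movement of the log-ratio is asymptotic to $2\pi\sqrt{1-\gamma^2\bar\rho}$, and staggered blockwise decay attains the worst case. Cutting the two stepsizes together avoids the resonance. We have not determined $K^*$ exactly at fixed $\gamma^2\bar\rho$, and our convergence theorems concern the unprojected recursion.

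# Supplementary Materials

We write $v\cdot v'=\sum_iv_iv_i'$, without conjugation for complex vectors. For functions of time, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2(\mathbb R)$ norm and inner product, and $\|\cdot\|_1$ is the $L^1$ norm. The constants $c,c'$ may change from line to line.

## A Technical Proofs for TDC under a Fluctuating Ratio

### A.1 Proof Sketch of Theorem 1

Step 1 rewrites the mean ODE as a damped oscillator in which $C$ appears only as a mass matrix. Step 2 gives a Lyapunov function for case (a). Step 3 compares the energy supplied by the schedule with the energy dissipated in case (b), using the factor $2/\pi$ from Lemma 2. Step 4 transfers stability to the sampled recursion through Lemma 1.

### A.2 Proof of Theorem 1

**Step 1.** *Rewrite the mean dynamics.* With $\theta$ denoting the error, the mean ODE for $x=(\theta,w)$ is

$$\dot\theta=-A\theta-Bw,\qquad\dot w=-\eta(\tau)(A\theta+Cw).\tag{6}$$

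Call $[\eta,K\eta]$ *stable* if there are $c_1,c_2>0$ such that $|x(\tau)|\le c_1e^{-c_2\tau}|x(0)|$ for every measurable $\eta(\cdot)$ with values in this interval.

Put $X=C^{-1}$ and $M=C^{-1/2}AC^{-1/2}$. The invertible change of variables $g=C^{1/2}A^\top w$, $p=-C^{1/2}(A\theta+Cw)$ turns (6) into

$$X\dot g=\eta(\tau)M^\top p,\qquad X\dot p=-M(g+p)-\eta(\tau)p.\tag{7}$$

Let $\bar\phi_t=C^{-1/2}\phi_t$. For unit vectors $v,v'$, in stationarity,

$$v\cdot(I-M)v'=\gamma\,\mathbb E[\rho_t(v\cdot\bar\phi_t)(v'\cdot\bar\phi_{t+1})]\le\gamma\sqrt{\bar\rho}.$$

This follows from Cauchy–Schwarz, $\mathbb E[\rho_t|s_t]=1$ and $\rho_t\le\bar\rho$. Hence $|I-M|\le\Gamma$. Expanding $|v-Mv|^2$ and $|v-M^\top v|^2$ gives

$$2\,v\cdot Mv\ge\max\{|Mv|^2,|M^\top v|^2\}+h^2|v|^2\qquad\text{for all }v\in\mathbb R^d.\tag{8}$$

**Step 2.** *Prove stability in case (a).* Let $\mu=2h^2/(1+h)\in(0,1)$ and $|v|_X^2=v\cdot Xv$. For $k>0$, define the positive definite form

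$$V_k=\tfrac12\big(|g+\mu p|_X^2+(\mu-\mu^2+k)|p|_X^2\big).\tag{9}$$

Put $v=g+p$, $\tilde p=\eta(\tau)p$ and $\nu=k/\eta(\tau)$. By (7),

$$-\dot V_k=\mu\,v\cdot Mv+\tilde p\cdot\big((\nu-1)Mv+\mu v\big)+\nu|\tilde p|^2+\eta(\tau)(1-\mu)\,p\cdot Mp .$$

The last term is non-negative. Minimizing over $\tilde p$ shows that the other three form a positive definite form if

$$(\nu-1)^2|Mv|^2+\mu^2|v|^2<2\mu(\nu+1)\,v\cdot Mv\qquad(v\ne0).$$

By (8), it suffices that $(\nu-1)^2\le\mu(\nu+1)$ and $\mu<h^2(\nu+1)$. Both hold when

$$\frac{1-h}{1+h}<\nu<1+2h .$$

Under (a), we can choose $k$ so that $\nu$ stays in a compact part of this interval. Then $\dot V_k\le-cV_k$, which proves stability.

**Step 3.** *Prove stability in case (b).* Write $\eta(\tau)=\eta_0(1+\delta(\tau))$ with $\eta_0=\eta(1+K)/2$. Then $|\delta|\le\frac{K-1}{K+1}\le\lambda h/2$. Put $\epsilon=1/\eta_0$ and $q=\eta_0p$. With a forcing term $f=(f_1,f_2)$ added, (7) reads

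$$X\dot g=M^\top(q+e_1),\qquad\epsilon X\dot q=-Mg-e_2,\tag{10}$$

where $e_1=\delta q+f_1$ and $e_2=(1+\delta)q+\epsilon Mq+f_2$. We first show that for small $h$, every solution $g,q\in H^1(\mathbb R)$ obeys

$$\|g\|+\|q\|\le c\|f\|,\tag{11}$$

with $c$ independent of $\delta(\cdot)$. In this step, the constants in $O(\cdot)$ depend only on $\eta_{\min}$.

Let $y=Mg$ and $Q^2=2\langle g,y\rangle$. The derivatives of $|g|_X^2+\epsilon|q|_X^2$ and of $\epsilon\,g\cdot Xq$ integrate to zero, so

$$\langle q,e_2\rangle=\langle y,e_1\rangle,\qquad\tfrac12Q^2=\epsilon\langle Mq,q+e_1\rangle-\langle g,e_2\rangle.\tag{12}$$

By (8), $Q^2\ge\|y\|^2+h^2\|g\|^2$ and $Q\ge\|M^\top g\|$. Using $\|g\|\le Q/h$ in the second identity gives $Q=O(h^{-1})(\|q\|+\|f\|)$. So (11) follows once we show that $h^2\|q\|\le\|f\|$.

Suppose instead that $\|q\|=1$ and $\|f\|<h^2$. Then

$$Q=O(h^{-1}),\qquad\|g\|=O(h^{-2}),\qquad\|e_1\|=O(h),\qquad\|e_2\|=O(1).$$

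Since $|\langle g,Mq\rangle|\le Q$, the second identity in (12) gives $2\langle g,q\rangle=-Q^2+O(h^{-1})$. Therefore

$$\|q+h^2g\|^2=1-h^2Q^2+h^4\|g\|^2+O(h)\le1-h^2\|y\|^2+O(h).$$

The arithmetic–geometric mean inequality now yields $\|y\|\,\|q+h^2g\|\le\frac1{2h}+O(1)$. By Lemma 2 with $\mu=h^2$, for any $\kappa\in(0,1)$,

$$\|y\cdot q\|_1\le\Big(\frac2\pi+\kappa\Big)\frac1{2h}+O(1+N_\kappa).$$

In the first identity of (12), the left side is at least $1-O(h)$. The right side is at most $\frac{\lambda h}2\|y\cdot q\|_1+O(h)$. Hence

$$1\le\frac\lambda4\Big(\frac2\pi+\kappa\Big)+O\big((1+N_\kappa)h\big).$$

Since $\lambda<2\pi$, this is false if we choose first $\kappa$ and then $h_0$ small enough. This proves (11).

To deduce stability, consider the operators $(g,q)\mapsto f$ from $H_0^1(0,\infty)$ to $L^2(0,\infty)$ obtained by replacing $\delta$ with $s\delta$, for $s\in[0,1]$. They are affine in $s$, and they are uniformly bounded below by (10) and (11). The operator at $s=0$ is onto, by Step 2 with $K=1$. By the method of continuity [19, Theorem 5.2], the operator at $s=1$ is also onto.

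If $x$ solves (6), then $x(\tau)-e^{-\tau}x(0)$ solves the forced equation with initial value zero and $\|f\|\le c|x(0)|$. By uniqueness of ODE solutions, it is the $H_0^1$ preimage of $f$. So $\int_0^\infty|x|^2\le c|x(0)|^2$, uniformly in $\delta(\cdot)$.

We finish as in [20]. By time shifts, $J(\tau)=\int_\tau^\infty|x|^2$ satisfies $J\le c|x|^2=-c\dot J$, so $J$ decays exponentially. Also $|x(\tau)|^2\le cJ(\tau)$, because (6) has bounded coefficients. This proves stability.

**Step 4.** *Pass to the sampled recursion.* Let $\Phi_{n,m}$ be the transition matrix of (6) from $\tau_m$ to $\tau_n$, with $\eta(\tau)=\beta_t/\alpha_t$ on $[\tau_t,\tau_{t+1})$. Stability gives

$$|\Phi_{n,m}|\le c_1e^{-c_2(\tau_n-\tau_m)}.\tag{13}$$

Choose $L\ge2$ with $c_1e^{-c_2(L-1)}\le\frac14$. Then choose $\bar\alpha\le1$ with $c_LL\bar\alpha\le\frac1{16}$, where $c_L$ comes from Lemma 1. Split time into windows $[m,n)$ with $L-1\le\tau_n-\tau_m\le L$. On each window, Lemma 1 gives

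$$\mathbb E|x_n|^2\le\tfrac14\mathbb E|x_m|^2+2c_L\sum_{m\le t<n}\alpha_t^2 .$$

On a final incomplete window, the same bound holds with a constant in place of $\frac14$. Iterating gives (4).

For Robbins–Monro stepsizes, apply (4) from a time after which $\alpha_t\le\bar\alpha$. Multiplying by $\alpha_t$ and summing shows that $\sum\alpha_t|x_t|^2<\infty$ almost surely. Thus $\liminf|x_t|=0$. Since $|x_{t+1}-x_t|\le c\alpha_t(1+|x_t|)$, each late upcrossing of an interval $[\varepsilon,2\varepsilon]$ by $|x_t|$ adds at least a fixed positive amount to this sum. There are therefore finitely many such upcrossings for each $\varepsilon>0$, and $x_t\to0$. ∎

### A.3 Technical Lemmas

Write (1) as $x_{t+1}=x_t+D_t(G_tx_t+\xi_t)$, where

$$D_t=\begin{pmatrix}\alpha_tI&0\\0&\beta_tI\end{pmatrix},\qquad G_t=-\begin{pmatrix}A_t&B_t\\A_t&C_t\end{pmatrix},\qquad\xi_t=\begin{pmatrix}b_t-A_t\theta^*\\b_t-A_t\theta^*\end{pmatrix}.$$

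Let $\hat\Phi_{n,m}=(I+D_{n-1}G_{n-1})\cdots(I+D_mG_m)$ and $\mathcal F_m=\sigma(s_0,a_0,\dots,s_m)$.

**Lemma 1.** *Assume (2). For each $L$ there is $c_L$ such that, whenever $\tau_n-\tau_m\le L$,*

$$\mathbb E\big[|x_n-\Phi_{n,m}x_m|^2\,\big|\,\mathcal F_m\big]\le c_L(1+|x_m|^2)S,\qquad\mathbb E|\hat\Phi_{n,m}-\Phi_{n,m}|^2\le c_LS,$$

*where $S=\sum_{m\le t<n}\alpha_t^2$.*

*Proof.* Let $G$ be the stationary mean of $G_t$, so that $\Phi_{t+1,t}=e^{D_tG}$. The error $e_t=x_t-\Phi_{t,m}x_m$ satisfies

$$e_{t+1}=e_t+D_tG_te_t+Z_t+O(\alpha_t^2|x_m|),\qquad Z_t=D_t\big((G_t-G)\Phi_{t,m}x_m+\xi_t\big).$$

Given $\mathcal F_m$, the vector $Z_t$ is a function of $(s_t,a_t,s_{t+1})$ with stationary mean zero and size at most $c\alpha_t(1+|x_m|)$. By Assumption 3, there is $\varrho<1$ with

$$\big|\mathbb E[Z_t\cdot Z_{t'}|\mathcal F_m]\big|\le c\,\alpha_t\alpha_{t'}\varrho^{|t-t'|}(1+|x_m|^2).$$

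So every partial sum of the $Z_t$ has conditional second moment at most $c(1+|x_m|^2)S$. The remainders sum to $O(S|x_m|)$, and $S^2\le L^2S$. Gronwall's inequality for the conditional $L^2$ norm of $e_t$ gives the first bound. For the second, drop $\xi_t$ and let $x_m$ run through a basis. ∎

For a bounded symbol $m$, and with the convention $v(\tau)=\int\hat v(\xi)e^{i\xi\tau}d\xi$, define

$$T_m(v,v')(\tau)=\iint m(\xi,\zeta)\,\hat v(\xi)\cdot\hat v'(\zeta)\,e^{i(\xi+\zeta)\tau}\,d\xi\,d\zeta .$$

We use the following case of the **Coifman–Meyer theorem** [17, 18]. If $m$ is smooth on $\mathbb R^2\setminus\{0\}$ and positively homogeneous of degree zero, then $\|T_m(v,v')\|_1\le c_m\|v\|\,\|v'\|$ for scalar functions. Summing over coordinates and applying Cauchy–Schwarz gives the same constant in every dimension.

**Lemma 2.** *For each $\kappa\in(0,1)$ there is $N_\kappa$, depending only on $\kappa$, with the following property. Let $X$ be symmetric and $M+M^\top\succeq0$. Let $g,q\in H^1(\mathbb R;\mathbb R^d)$ and $e_1,e_2\in L^2(\mathbb R;\mathbb R^d)$ be any functions satisfying (10), and put $y=Mg$. Then for every $\mu\ge0$,*

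$$\|y\cdot q\|_1\le\Big(\frac2\pi+\kappa\Big)\Big(\|y\|\,\|q+\mu g\|+\mu\langle g,y\rangle\Big)+N_\kappa\big(\|y\|\,\|e_1\|+\|e_2\|\,\|q\|\big).$$

*Proof.* A common frequency cutoff preserves (10), and both sides of the claim are continuous in $L^2$. We may therefore assume that all Fourier transforms have compact support.

Choose a real $\varphi\in C_c^\infty(1-\kappa,1+\kappa)$ with $\int\varphi(s)^2\,ds/s=1$. Set

$$m_+(\xi,\zeta)=\int_0^\infty\varphi(\xi/\omega)\varphi(\zeta/\omega)\frac{d\omega}\omega,\qquad m(\xi,\zeta)=m_+(\xi,\zeta)+m_+(-\xi,-\zeta).$$

The symbol $m$ is symmetric, smooth away from the origin and homogeneous of degree zero. It equals $1$ when $\xi=\zeta\ne0$. We split $y\cdot q=T_{1-m}(y,q)+T_m(y,q)$.

*Different frequencies.* By (10),

$$\xi\,\hat y(\xi)\cdot(\hat q+\hat e_1)(\zeta)-\zeta\,(\hat y+\hat e_2)(\xi)\cdot\hat q(\zeta)=i\xi\zeta\big(\hat g(\xi)\cdot X\hat g(\zeta)+\epsilon\,\hat q(\xi)\cdot X\hat q(\zeta)\big).$$

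The right side is symmetric in $(\xi,\zeta)$, while $n=(1-m)/(\xi-\zeta)$ is antisymmetric. Multiplying by $n\,e^{i(\xi+\zeta)\tau}$ and integrating therefore gives zero. That is,

$$T_{1-m}(y,q)=T_{\zeta n}(e_2,q)-T_{\xi n}(y,e_1).$$

Since $1-m$ vanishes on the diagonal, the symbols $\xi n$ and $\zeta n$ are smooth away from the origin. They are also homogeneous of degree zero. The Coifman–Meyer theorem thus bounds $\|T_{1-m}(y,q)\|_1$ by the last term of the claim.

*Nearby frequencies.* Let $P_\omega$ be the Fourier multiplier $\varphi(\xi/\omega)$, and let $\Psi_\omega=P_\omega y\cdot P_\omega q$. Since $y$ and $q$ are real,

$$T_m(y,q)=2\int_0^\infty\operatorname{Re}\Psi_\omega\,\frac{d\omega}\omega .$$

The function $F(\tau)=e^{-2i\omega\tau}\Psi_\omega(\tau)$ has spectrum in $[-2\kappa\omega,2\kappa\omega]$. Bernstein's inequality gives $\|F'\|_1\le2\kappa\omega\|F\|_1$, and hence

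$$\big\|\Psi_\omega(\cdot+\tfrac s{2\omega})-e^{is}\Psi_\omega\big\|_1\le\kappa|s|\,\|\Psi_\omega\|_1 .$$

Therefore $\|\operatorname{Re}\Psi_\omega\|_1\le\|\operatorname{Re}(e^{is}\Psi_\omega)\|_1+\kappa|s|\,\|\Psi_\omega\|_1$. Average this over $|s|\le\pi/2$. The mean of $|\cos|$ over an interval of length $\pi$ is $2/\pi$, so

$$\|\operatorname{Re}\Psi_\omega\|_1\le(2/\pi+\kappa)\|\Psi_\omega\|_1 .$$

Finally, with $\tilde g=((M+M^\top)/2)^{1/2}g$,

$$\Psi_\omega=P_\omega y\cdot P_\omega(q+\mu g)-\mu\,P_\omega\tilde g\cdot P_\omega\tilde g .$$

For real $v$, Plancherel's theorem gives $2\int_0^\infty\|P_\omega v\|^2\,d\omega/\omega=\|v\|^2$. By Cauchy–Schwarz,

$$2\int_0^\infty\|\Psi_\omega\|_1\frac{d\omega}\omega\le\|y\|\,\|q+\mu g\|+\mu\|\tilde g\|^2 .$$

Since $\|\tilde g\|^2=\langle g,y\rangle$, the claim follows. ∎

## B Proof of Theorem 2

The hypotheses involving $\Gamma$ are strict inequalities and are continuous in $\Gamma$. We may therefore lower $\Gamma$ slightly, keeping $h=\sqrt{1-\Gamma^2}$, and assume that $\Gamma<\gamma\sqrt{\bar\rho}$. Put

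$$\epsilon=\frac1{\eta\sqrt K},\qquad C_0=\begin{pmatrix}1&0\\0&\epsilon h^4\end{pmatrix},\qquad R=\begin{pmatrix}\Gamma&h\\-h&\Gamma\end{pmatrix}.$$

The matrix $R$ is a rotation.

**Step 1.** *Construct the MDP.* Choose an integer $H\ge2$ and $p_0\in(0,1]$ with $\gamma\sqrt{p_0\bar\rho}\,(1-1/H)=\Gamma$. The locations are $o$ and $(n,i)$, for $1\le n\le H$ and $i\in\{1,2\}$. There are two actions.

- *Reset* leads to $o$.
- *Go* leads from $o$ to $o$, $(1,1)$ or $(1,2)$ with equal probabilities. From $(n,i)$ with $n<H$, it leads to $(n+1,i)$ with probability $p_0$. In all remaining cases it leads to $o$.

The target policy always chooses *go*, and the behavior policy chooses it with probability $1/\bar\rho$. A state consists of a location and a fresh independent fair sign. The reward $r_t$ is the sign of $s_{t+1}$. Thus $v^\pi=0$ and $b=0$. The behavior chain is finite, irreducible and aperiodic, and $\mu_b(n+1,i)=\mu_b(n,i)\,p_0/\bar\rho$.

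Let $\mathbf e_1,\mathbf e_2$ be the standard basis. Set $\phi(o)=0$ and

$$\phi(n,i)=c_\phi\,\mu_b(n,i)^{-1/2}C_0^{1/2}R^{-n}\mathbf e_i,$$

with $c_\phi>0$ small enough that $|\phi|\le1$. Summing over $n$ and $i$ gives

$$C=c_\phi^2HC_0,\qquad B^\top=\gamma\sqrt{p_0\bar\rho}\,c_\phi^2(H-1)\,C_0^{1/2}RC_0^{1/2}.$$

Hence

$$M=I-\Gamma R=\begin{pmatrix}h^2&-\Gamma h\\\Gamma h&h^2\end{pmatrix}.$$

In particular, $A$, $B$ and $C$ are invertible, and $\theta^*=0$.

**Step 2.** *Compute the period map.* In this step and the next, constants depend only on $\eta_{\min}$ and $K_{\max}$. Let $\nu=\epsilon\eta(\tau)$, which equals $e^{-2u}$ on even blocks and $e^{2u}$ on odd blocks. In (7), use the coordinates

$$y=(h^2g_1,\ p_2/\epsilon,\ g_2/\sqrt\epsilon,\ p_1/\epsilon)$$

and the time $s=c_\phi^2Hh^3\tau$. The system becomes

$$\begin{aligned}
y_1'&=\nu(\Gamma y_2+hy_4),\\
y_2'&=-\Gamma y_1-h\nu y_2-\sqrt\epsilon\,h^3y_3-\epsilon h^2(hy_2+\Gamma y_4),\\
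y_3'&=\nu\sqrt\epsilon\,h^2(hy_2-\Gamma y_4),\\
\epsilon h^3y_4'&=-y_1-(\nu+\epsilon h^2)y_4+\Gamma h(\epsilon y_2+\sqrt\epsilon\,y_3).
\end{aligned}\tag{14}$$

Choose $L_0,L_1$ so that the phase with value $\nu$ lasts $\psi/(\Gamma\sqrt\nu\sin\psi)$ units of $s$. These durations are bounded above and away from zero.

Let $\omega=\sqrt\epsilon\,h^2$ and $\bar y=\max_{i\le3}|y_i|$. The last equation gives

$$|y_4(s)|\le e^{-s/(c\epsilon h^3)}|y_4(0)|+c\sup_{s'\le s}\bar y(s').$$

The first three equations have bounded coefficients. By Gronwall's inequality, $\bar y(s)\le c\,(\bar y(0)+\epsilon h^3|y_4(0)|)$ throughout one period. In particular, $|y(s)|=O(|y(0)|)$.

Now add $h$ times the last equation of (14) to the first. This shows that, up to a forcing of size $O(\omega|y(0)|)$, the pair $(y_1+\epsilon h^4y_4,\ y_2)$ solves the planar system with matrix

$$\begin{pmatrix}-h&\Gamma\nu\\-\Gamma&-h\nu\end{pmatrix}.$$

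Its eigenvalues are $\sqrt\nu\,(-h\cosh u\pm i\Gamma\sin\psi)$. Its flows over the even and odd phases are, respectively,

$$e^{-\Delta}\begin{pmatrix}0&e^{-u}\\-e^u&2\cos\psi\end{pmatrix},\qquad e^{-\Delta}\begin{pmatrix}2\cos\psi&e^u\\-e^{-u}&0\end{pmatrix}.$$

Consequently, for a constant $c_0\ge1$, the period map $y\mapsto y^+$ of (14) satisfies

$$\begin{pmatrix}y_1^+\\y_2^+\end{pmatrix}=e^{-2\Delta}\begin{pmatrix}-e^{2u}&4\cos\psi\cosh u\\0&-e^{-2u}\end{pmatrix}\begin{pmatrix}y_1\\y_2\end{pmatrix}+O(\omega|y|),$$

$$y_3^+=y_3+O(\omega|y|),\qquad|y_4^+|\le c_0\bar y+O(\omega|y|).$$

**Step 3.** *Find an expanding cone.* Let $\vartheta=\min\{1,\sqrt{\omega/h}\}$ and

$$\mathcal K=\{y:\ \max(|y_2|/\vartheta,\ |y_3|,\ |y_4|/c_0)\le|y_1|\}.$$

We have $\cos\psi=O(h)$. Also, $h\vartheta$, $\omega/\vartheta$ and $\omega$ are all $O(\sqrt{\omega h})$. So there is $c_3$ such that every $y\in\mathcal K$ with $|y_1|=1$ satisfies

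$$|y_1^+|\ge e^{2(u-\Delta)}-c_3\sqrt{\omega h},\qquad\max(|y_2^+|/\vartheta,\ |y_3^+|,\ |y_4^+|/c_0)\le1+c_3\sqrt{\omega h}.$$

Take $c_*=2c_3$, and note that $\sqrt{\omega h}\le\eta^{-1/4}h^{3/2}$. By (5), the period map sends $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$ and multiplies $|y_1|$ by more than some fixed $\Lambda>K^\chi$. By compactness, all sufficiently close matrices have the same two properties.

**Step 4.** *Transfer the growth to the random products.* Take $\alpha_0$ small enough that $|D_tG_t|\le\frac12$. Then every $\hat\Phi_{n,m}$ is invertible.

Let $m_j=\Theta(K^j)$ be the first time of block $2j$. The sum of $\alpha_t^2$ over $[m_j,m_{j+1})$ is $O(K^{-j})$, and the $\tau$-lengths of its two blocks tend to $L_0$ and $L_1$. By Lemma 1 and summability, $\hat\Phi_{m_{j+1},m_j}$ converges almost surely to the period map. Choose a nonzero vector in the cone at a late time $m_j$ and pull it back to time $0$. By Step 3, the resulting vector $x$ satisfies $|\hat\Phi_{m_j,0}x|/m_j^\chi\to\infty$.

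This growth is visible in the $\theta$-component. Indeed, $B$ is invertible, so for small $\tau'\in(0,L_0)$ the map $x(0)\mapsto(\theta(0),\theta(\tau'))$ defined by (6) is injective. Let $m_j'$ be the first time with $\tau_{m_j'}\ge\tau_{m_j}+\tau'$. Apply Lemma 1 on $[m_j,m_j')$ as well. Almost surely, for large $j$, the $\theta$-component of the orbit at $m_j$ or at $m_j'$ then has norm at least $c|\hat\Phi_{m_j,0}x|$. Hence

$$\mathcal V=\{x:\ \text{the }\theta\text{-component of }\hat\Phi_{t,0}x\text{ is }O(t^\chi)\}$$

is almost surely a proper subspace of $\mathbb R^4$.

**Step 5.** *Show that the rewards excite the growing direction.* Condition on all locations and actions. This fixes the $G_t$ and $\mathcal V$, while the $r_t$ remain independent fair signs. The recursion is

$$x_{t+1}=(I+D_tG_t)x_t+r_td_t,\qquad d_t=\rho_t(\alpha_t\phi_t,\beta_t\phi_t).$$

Choose a nonzero row vector $\ell_0$ that annihilates $\mathcal V$. Put $\ell_t=\ell_0\hat\Phi_{t,0}^{-1}$ and $\zeta_t=\ell_{t+1}d_t$.

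We claim that infinitely many $\zeta_t$ are nonzero. Consider the $j$ steps just before $m_j$ and the $j$ steps starting at $m_j$. Except with probability exponentially small in $j$, each of these windows contains a *go* action at $(1,1)$ and one at $(1,2)$. By Borel–Cantelli, this happens almost surely for all large $j$. The features of these two locations form a basis. Throughout both windows we have $\ell_t=\ell_{m_j}+o(|\ell_{m_j}|)$, since $jK^{-j}\to0$.

Write $\ell_{m_j}=(\ell^\theta,\ell^w)$. If all $\zeta_t$ in both windows vanished, then $\ell^\theta+K\eta\ell^w$ and $\ell^\theta+\eta\ell^w$ would both be $o(|\ell_{m_j}|)$. This is impossible for large $j$ because $K>1$. The claim follows.

Now fix $n$ and the signs $r_t$ for $t\ge n$. Suppose that two choices $r,r'$ of the earlier signs both give $\theta_t=O(t^\chi)$. From time $n$ on, the two trajectories differ by

$$\hat\Phi_{t,0}\sum_{k<n}(r_k-r_k')\hat\Phi_{k+1,0}^{-1}d_k .$$

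The sum therefore lies in $\mathcal V$, and so $\sum_{k<n}\zeta_kr_k=\sum_{k<n}\zeta_kr_k'$.

By Erdős's theorem [21], a sum of $N$ nonzero reals with independent fair signs takes any given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. Letting $n\to\infty$ shows that the event $\theta_t=O(t^\chi)$ has probability zero. This is the first assertion.

The same argument applies from any time $n_0$ and any $\mathcal F_{n_0}$-measurable starting point, after conditioning on the earlier signs as well. If projected TDC converges to $(0,0)$, its projections are inactive from some time $n_0$ on. It is then a bounded trajectory of (1) started at $n_0$. This event is contained in a countable union of null events. ∎

## C Proof of Theorem 3

**Part (a).** Along (6), let $z=w+C^{-1}A\theta$ be the tracking error of [1], and let $v=\dot\theta$. Put $k=f/(1+f)$ and

$$V=\tfrac12\big(|C^{-1/2}A\theta|^2+k|C^{1/2}z|^2\big).$$

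We have $v=-A^\top C^{-1}A\theta-Bz$ and $C\dot z=-\eta(\tau)C^2z+Av$. Therefore

$$\dot V=-|v|^2+v\cdot\big(kC-(k+1)B\big)z-k\eta(\tau)|Cz|^2 .$$

The bound $|I-M|\le\Gamma$ holds for every $\Gamma$, so $|BC^{-1}|=|C^{1/2}(I-M^\top)C^{-1/2}|\le f$. The middle term is thus at most

$$(k+(k+1)f)\,|v|\,|Cz|=2f\,|v|\,|Cz|.$$

Since $k\eta>f^2$ and $(v,Cz)$ determines $x$, we get $\dot V\le-cV$. The interval $[\eta,K\eta]$ is stable, and Step 4 of Section A.2 applies.

**Part (b).** The ratio lies in a compact subinterval of $(0,\infty)$. On $[\tau_t,\tau_{t+1})$, consider $W=\alpha_tV_{\beta_t/\alpha_t}$, with $V_k$ as in (9). Step 2 of Section A.2, with $\nu=1$, gives $\dot W\le-c'W$ on each such interval, with a uniform constant. By (9), $W$ is a combination of two fixed non-negative forms with coefficients $\alpha_t$ and $\beta_t$. It therefore cannot increase when the stepsizes are cut. Hence

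$$|\Phi_{n,m}|^2\le c\,\frac{\alpha_m}{\alpha_n}\,e^{-c'(\tau_n-\tau_m)}.\tag{15}$$

For stepsizes of order $\Theta(1/t)$, this gives the bound $|\Phi_{t,0}|=O(\sqrt t)$ mentioned in Section 3.3.

For $\sigma<1$ we have $1/t=o(\alpha_t)$. So for every $\varepsilon>0$,

$$\frac{\alpha_m}{\alpha_n}\le c\Big(\frac{n+1}{m+1}\Big)^\sigma\le c_\varepsilon e^{\varepsilon(\tau_n-\tau_m)}.\tag{16}$$

Together, (15) and (16) give (13), which is the only stability property used in Step 4 of Section A.2. Thus (4) holds when the recursion is started at a sufficiently late fixed time. Applying (16) once more, with $\varepsilon$ equal to half the decay constant in (4), bounds the right side of (4) by $O(\alpha_t)=O(t^{-\sigma})$. ∎
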